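\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\tuple}[1]{\langle#1\rangle}
\newcommand{\SV}{\Sigma_v}
\newcommand{\SE}{\Sigma_e}
\newcommand{\dep}{\mathit{depth}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cO}{\mathcal{O}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\sloppy
\title{Conditional Cubic Lower Bounds for Crisp Simulations between Fuzzy Graphs, and Faster Algorithms for G\"odel Simulations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The largest crisp simulation and the largest crisp directed simulation between fuzzy graphs with $n$ vertices and $m$ edges can be computed in time $O((m+n)n)$. The same bound is known for crisp graphs, which suggests that fuzzy degrees cost nothing. We give evidence that they do. With three edge labels, computing the depths at which vertices cease to (directedly) simulate each other requires time $n^{3-o(1)}$, unless four-term arithmetic progressions can be detected in truly subquadratic time. Deciding plain (directed) simulation requires time $n^{3-o(1)}$ under a new hypothesis: that there is no truly subcubic test of whether every given point of a grid extends to a square. In contrast, we give an unconditional deterministic algorithm with the complexity $O(l\,n^{3-c/\log\log n})$ for both problems, where $l$ is the number of distinct edge degrees and $c>0$ is a constant. For the greatest fuzzy (directed) simulation under the G\"odel semantics we obtain $O(n^{3-c/\log\log n})$, with no restriction on the degrees.
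\end{abstract}

\section{Introduction}

Simulations compare the behavior of states in automata, transition systems and other graph-based structures. They preserve existential modal formulas, while directed simulations~\cite{KdR} preserve positive ones. When edges carry degrees from $[0,1]$, each notion has two common extensions. A \emph{crisp} simulation is an ordinary relation under which every edge is matched by an edge of at least the same degree. A \emph{fuzzy} simulation assigns a degree to each pair of vertices. We consider the latter under the G\"odel semantics.

Nguyen~\cite{Ng20} computes the largest crisp (directed) simulation between fuzzy graphs in time $O((m+n)n)$, regardless of the number of distinct degrees. On dense graphs this bound is cubic. We ask whether it can be improved, and whether degrees remain free of charge below it. The closest earlier works are the following.
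\begin{itemize}
\item For crisp graphs, the bound $O((m+n)n)$ is due to Bloom and Paige~\cite{BP} and Henzinger \emph{et al.}~\cite{HHK}. Nguyen and Tran~\cite{NT} obtained it for fuzzy simulations under the G\"odel semantics. For the directed case, see~\cite{Ng26}.
\item Cairo and Rizzi~\cite{CR} showed that simulation on crisp graphs is at least as hard as Boolean matrix multiplication. They solved the acyclic case in time $n^{\omega+o(1)}$, where $\omega$ is the exponent of matrix multiplication, and asked for a subcubic algorithm in general. Groote and Martens~\cite{GM} gave a conditional quadratic lower bound. Neither lower bound is cubic for algorithms that use fast matrix multiplication.
\item Larsen and Williams~\cite{LW} multiply a Boolean matrix by vectors arriving online in randomized amortized time $n^2/2^{\Omega(\sqrt{\log n})}$.
\item Two usual sources of cubic lower bounds, the APSP and NFA Acceptance hypotheses, were recently refuted~\cite{AV,Jin}. We use instead the detection of four-term arithmetic progressions, proposed as a source of hardness by Dudek \emph{et al.}~\cite{Du}.
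\end{itemize}

For a fixed number of labels, we prove the following. Every statement holds for both simulations and directed simulations.
\begin{enumerate}
\item Computing the depth-bounded crisp simulations, for all depths, requires time $n^{3-o(1)}$ under the 4-AP hypothesis (Theorem~\ref{thm:depth}). Nguyen's algorithm solves this problem, so its exponent is conditionally optimal on dense graphs.
\item Deciding whether one pair belongs to the largest crisp simulation requires time $n^{3-o(1)}$ under the Square Covering hypothesis (Theorem~\ref{thm:plain}). This hypothesis is introduced here, and we do not derive it from an established one. Proposition~\ref{prop:cert} describes the obstacle to using the 4-AP hypothesis instead.
\item With $l$ distinct edge degrees, both problems can be solved in time $O(l\,n^{3-c/\log\log n})$ (Theorem~\ref{thm:few}). This is an improvement when $l$ is small, in particular for crisp graphs.
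\item The greatest G\"odel simulation between arbitrary fuzzy graphs can be computed in time $O(n^{3-c/\log\log n})$ (Theorem~\ref{thm:godel}).
\end{enumerate}
The saving in the last two results exceeds $2^{(\log n)^{1-\varepsilon}}$ for every $\varepsilon>0$, but it is not polynomial, and the constants are impractical. Our reductions lose at most a logarithmic factor. Hence, removing the factor $l$ from the third result would give an $N^{2-\Omega(1/\log\log N)}$ algorithm for four-term progressions in $\{1,\dots,N\}$. We know of no super-polylogarithmic saving for that problem.

Section~\ref{sec:prel} gives the definitions. Section~\ref{sec:lower} proves the lower bounds, and Section~\ref{sec:upper} presents the algorithms. Section~\ref{sec:aut} treats fuzzy automata, and Section~\ref{sec:conc} concludes.

\section{Preliminaries}\label{sec:prel}

We write $[k]=\{1,\dots,k\}$ and use a word RAM on which two degrees can be compared in constant time. The sets $\SV$ of vertex labels and $\SE$ of edge labels have constant size unless stated otherwise. A \emph{fuzzy graph} is $G=\tuple{V,E,L}$, where $V$ is finite, $E:V\times\SE\times V\to[0,1]$ and $L:V\to[0,1]^{\SV}$. An \emph{edge} is a triple of nonzero degree. The graph is \emph{crisp} if all values are $0$ or $1$. For two graphs $G$ and $G'=\tuple{V',E',L'}$, we let $n=|V|+|V'|$.

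An edge $\tuple{x',r,y'}$ \emph{matches} an edge $\tuple{x,r,y}$ of the other graph if its degree is at least as large. Consider the following conditions on a pair $\tuple{x,x'}$ and a relation $Z\subseteq V\times V'$:
\begin{itemize}
\item[(S1)] $L(x)\le L'(x')$ componentwise;
\item[(S2)] each edge $\tuple{x,r,y}$ is matched by an edge $\tuple{x',r,y'}$ with $\tuple{y,y'}\in Z$;
\item[(S3)] each edge $\tuple{x',r,y'}$ is matched by an edge $\tuple{x,r,y}$ with $\tuple{y,y'}\in Z$.
\end{itemize}
The relation $Z$ is a (crisp) \emph{simulation} if its pairs satisfy (S1) and (S2). It is a (crisp) \emph{directed simulation} if they also satisfy (S3).

Let $Z_0$ consist of the pairs satisfying (S1), and let $Z_{k+1}$ consist of the pairs of $Z_k$ that satisfy (S2) with respect to $Z_k$. These are the \emph{depth-bounded simulations} (cf.~\cite{NMS}). Let $\dep(x,x')$ be the least $k$ with $\tuple{x,x'}\notin Z_k$, or $\infty$ if there is none. The pairs of infinite depth form the largest simulation. If (S1) holds, then
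\begin{equation}\label{eq:depth}
\dep(x,x')=1+\min_{\tuple{x,r,y}}\ \max_{\tuple{x',r,y'}\text{ matching }\tuple{x,r,y}}\dep(y,y'),
\end{equation}
where $\min\emptyset=\infty$ and $\max\emptyset=0$. \emph{Directed depths} are defined using both (S2) and (S3). The algorithms of~\cite{Ng20} keep removed pairs in a queue and thus remove them in order of depth. They therefore yield all (directed) depths in time $O((m+n)n)$.

A map $Z:V\times V'\to[0,1]$ is a \emph{G\"odel simulation} if, for all arguments,
\begin{align*}
\min\{Z(x,x'),L(x)(p)\}&\le L'(x')(p),\\
\min\{Z(x,x'),E(x,r,y)\}&\le\max_{y'}\min\{E'(x',r,y'),Z(y,y')\}.
\end{align*}
It is \emph{directed} if also $\min\{Z(x,x'),E'(x',r,y')\}\le\max_y\min\{E(x,r,y),Z(y,y')\}$. The \emph{$\theta$-cut} of a fuzzy graph or relation replaces values greater than $\theta$ by $1$ and all other values by $0$. For $a,b\in[0,1]$, we have $a\le b$ iff $a>\theta$ implies $b>\theta$ for all $\theta\in[0,1)$. This gives the following.

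\begin{proposition}\label{prop:cut}
A map $Z$ is a G\"odel (directed) simulation iff, for every $\theta\in[0,1)$, its $\theta$-cut is a (directed) simulation between the $\theta$-cuts of $G$ and $G'$.
\end{proposition}

\begin{example}
Let $G$ and $G'$ be single vertices with equal labels and with loops of degrees $0.7$ and $0.6$, respectively. The only pair has depth $1$, so the largest crisp simulation is empty. The greatest G\"odel simulation gives this pair the degree $0.6$.
\end{example}

We use two hypotheses.
\begin{itemize}
\item The \emph{4-AP problem} asks whether a set $X\subseteq[N]$ contains $a,a+d,a+2d,a+3d$ with $d\ne0$. The \emph{4-AP hypothesis}~\cite{Du} says that it has no $O(N^{2-\varepsilon})$ algorithm for any $\varepsilon>0$.
\item A \emph{grid instance of side $s$} consists of sets $A,B,C,D\subseteq I^2$, where $I=\{0,\dots,s-1\}$. A point $(p,u)$ is \emph{covered} if, for some integer $d$,
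\[(p+d,u)\in B,\qquad(p,u+d)\in C,\qquad(p+d,u+d)\in D.\]
\emph{Square Detection} asks whether some point of $A$ is covered, and \emph{Square Covering} asks whether all of them are. The \emph{Square Covering hypothesis} says that the latter has no $O(s^{3-\varepsilon})$ algorithm for any $\varepsilon>0$.
\end{itemize}
The two square problems differ by one quantifier, as do Orthogonal Vectors and Hitting Set~\cite{AVW}.

\section{Lower Bounds for Crisp Simulations}\label{sec:lower}

The points $(p,u)$, $(q,u)$, $(p,w)$, $(q,w)$ form a square of the above kind exactly when $u+q=p+w$. We let an edge of $G$ carry $u+q$ as its degree and an edge of $G'$ carry $p+w$. Matching then enforces $u+q\le p+w$. The opposite inequality will come from the order in which pairs leave the relation.

\subsection{Auxiliary Constructions}

In this section $\SE=\{r_0,r_1,r_2\}$. There is one vertex label, and its degree is $1$ unless stated otherwise.

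\begin{lemma}\label{lem:mask}
Suppose that $G$ and $G'$ have no $r_0$-edges, and let $F\subseteq V\times V'$. In time $O(n^2)$ one can add $O(n)$ vertices and some edges so that:
\begin{enumerate}
\item the pairs of $(V\times V')\setminus F$ have depth at most $2$;
\item the pairs of $F$ satisfy~\eqref{eq:depth} with only the original edges taken into account;
\item the largest simulation, restricted to $V\times V'$, is the largest simulation between the original graphs that is contained in $F$.
\end{enumerate}
\end{lemma}
\begin{proof}
Choose distinct numbers $\iota(x)\in(0,1)$ for $x\in V$. To each graph add a sink and, for every $x\in V$, a vertex $\hat x$. Give $\hat x$ an $r_1$-edge of degree $\iota(x)$ and an $r_2$-edge of degree $1-\iota(x)$ to the sink. Then $\dep(\hat x,\hat z)$ is $\infty$ if $x=z$, and $1$ otherwise. Add $r_0$-edges of degree $1$ from $x$ to $\hat x$ in $G$, and from $x'$ to $\hat x$ in $G'$ whenever $\tuple{x,x'}\in F$.

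The first two assertions follow from~\eqref{eq:depth}. They show that the restriction in the third is a simulation contained in $F$. Conversely, any such simulation extends to the new graphs by adding the pairs $\tuple{\hat x,\hat x}$ and the pair of sinks.
\end{proof}

\begin{lemma}\label{lem:dir}
If all vertex labels have degree $1$, one can add one vertex to each graph so that the directed depth of every original pair equals its former depth.
\end{lemma}
\begin{proof}
Add vertices $\bot$ to $G$ and $\bot'$ to $G'$, with label degree $0$. For every edge label, give every vertex, including the new one, an edge of degree $1$ to the new vertex of its graph. The pairs with first component $\bot$ form a directed simulation. So (S3) can always be met by an edge to $\bot$, and every edge to $\bot$ is matched by an edge to $\bot'$. For $y\in V$, the pair $\tuple{y,\bot'}$ violates (S1), so the new edges are of no use in matching the original ones. Induction on $k$ shows that $Z_k\cap(V\times V')$ is unchanged.
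\end{proof}

The connection between progressions and squares comes from~\cite{Du}. We include a proof.

\begin{lemma}\label{lem:ap}
The 4-AP problem reduces, in time $O(N^{4/3}\log N)$, to $O(\log N)$ instances of Square Detection of side $O(N^{2/3})$.
\end{lemma}
\begin{proof}
For each bit position and each bit value, let $X_0$ consist of the elements of $X$ with that value at that position, and let $X_1=X\setminus X_0$. It suffices to search, for each choice, for a progression in $X_0\times X_1\times X\times X$.

Take $h=\Theta(N^{1/3})$ with $h\ge7$ and $h\equiv1\pmod6$. For a bound $H=O(h^2)$ chosen below, define subsets of $\{-H,\dots,H\}^2$ by
\begin{align*}
A&=\{(p,u): 3u-2hp\in X_0\},& B&=\{(q,u): 2h(q+u)-4q-3u\in X\},\\
D&=\{(q,w): hw-2q\in X_1\},& C&=\{(p,w): 3hw+4hp-6(p+w)\in X\}.
\end{align*}
Let $q=p+d$ and $w=u+d$, and put $a_0=3u-2hp$ and $a_1=hw-2q$. The expressions defining $B$ and $C$ then equal $2a_1-a_0$ and $3a_1-2a_0$. So a covered point of $A$ gives a progression.

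For the converse, the map $(u,p,d)\mapsto(a_0,a_1)$ has the rows $(3,-2h,0)$ and $(h,-2,h-2)$. Its $2\times2$ minors are $2h^2-6$, $3(h-2)$ and $-2h(h-2)$. The last two have the odd greatest common divisor $h-2$, and the first is congruent to $2$ modulo $h-2$. Hence the map is onto $\mathbb Z^2$, and its integer kernel is generated by a vector of length $O(h^2)$. For $a_0,a_1\in[N]$, the real solution with $u=0$ has length $O(h^2)$. Therefore some integer solution has length $O(h^2)$ too. Choose $H$ accordingly, and translate the grid to nonnegative coordinates.
\end{proof}

\subsection{Computing the Depths}

Fix a grid instance of side $s$ and let $W=\{-s,\dots,2s\}$. Fix a strictly increasing map from $\{-4s,\dots,4s\}$ to $(0,1)$. An edge has \emph{level} $k$ if its degree is the image of $k$, and it is \emph{full} if its degree is $1$. Edges have the label $r_1$ unless stated otherwise.

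Both reductions use the following \emph{core}.
\begin{itemize}
\item $G$ has vertices $x_u,y_q$ for $u,q\in I$. For each $(q,u)\in B$ it has an edge $x_u\to y_q$ of level $u+q$.
\item $G'$ has vertices $x'_p$ for $p\in I$, and $y'_{w,e}$ for $w\in W$ and $e\in\{0,1\}$. It has all edges $x'_p\to y'_{w,e}$. Their level is $p+w-1$ if $e=0$ and $(p,w)\in C$, and $p+w$ otherwise.
\item A pair $\tuple{y_q,y'_{w,e}}$ is \emph{blocked} if $e=1$ and $(q,w)\in D$.
\end{itemize}
For fixed $p,u,q$ with $(q,u)\in B$, call $w\in W$ a \emph{reply} if, for some $e$, the edge $x'_p\to y'_{w,e}$ matches $x_u\to y_q$ and $\tuple{y_q,y'_{w,e}}$ is not blocked.

\begin{lemma}\label{lem:core}
Let $w_0=q+u-p$. Then $w_0,w_0+1\in W$. No $w<w_0$ is a reply, and every $w>w_0$ in $W$ is a reply. The value $w_0$ fails to be a reply iff $(p,w_0)\in C$ and $(q,w_0)\in D$.
\end{lemma}
\begin{proof}
We have $-s<w_0\le2s-2$. The edge to be matched has level $p+w_0$. For $w<w_0$ both available levels are too small, and for $w>w_0$ the choice $e=0$ works. For $w=w_0$, the choice $e=0$ works iff $(p,w_0)\notin C$, and $e=1$ works iff $(q,w_0)\notin D$.
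\end{proof}

Thus $(p,u)$ is covered iff $w_0$ fails to be a reply for some $q$ with $(q,u)\in B$. Below, $T$ is a nondecreasing function with $T(n)\ge n^2$.

\begin{theorem}\label{thm:depth}
Suppose that all depths, or all directed depths, between fuzzy graphs with three edge labels can be computed in time $T(n)$. Then the 4-AP problem can be solved in time $O(T(O(N^{2/3}))\log N)$. Under the 4-AP hypothesis, $T(n)=O(n^{3-\varepsilon})$ is therefore impossible for every $\varepsilon>0$.
\end{theorem}
\begin{proof}
Add to the core vertices $c_q$ for $q\in I$ and $c'_w$ for $w\in W$, with the following full edges:
\begin{itemize}
\item in $G$, the edges $y_q\to c_q$, the edges $c_q\to c_{q-1}$ for $q\ge1$, and an $r_2$-loop at $c_0$;
\item in $G'$, the edges $y'_{w,e}\to c'_w$ and $c'_w\to c'_w$, and $r_2$-edges $c'_w\to c'_{w+1}$ for $w<2s$.
\end{itemize}
Apply Lemma~\ref{lem:mask}, with $F$ consisting of all pairs that are not blocked. By~\eqref{eq:depth}, $\dep(c_0,c'_w)=2s-w+1$, and hence $\dep(c_q,c'_w)=q+2s-w+1$. An unblocked pair $\tuple{y_q,y'_{w,e}}$ thus has depth $2s+2-(w-q)\ge2$, whereas a blocked pair has depth at most $2$.

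Consider~\eqref{eq:depth} for $\tuple{x_u,x'_p}$. The maximum for an edge $x_u\to y_q$ is attained at the smallest reply. By Lemma~\ref{lem:core}, it is $2s+2-(u-p)$ if $w_0$ is a reply, and one less otherwise. Consequently, $(p,u)$ is covered iff
\[\dep(x_u,x'_p)=2s+2-(u-p).\]
The graphs have $O(s)$ vertices and are built in time $O(s^2)$. Lemmas~\ref{lem:dir} and~\ref{lem:ap} complete the proof.
\end{proof}

\subsection{Deciding Simulation}

The largest simulation does not record when a pair was removed. We therefore replace the vertices $c_q$ and $c'_w$ by a feedback loop, which passes from one diagonal $u-p=t$ to the next only if all points of $A$ on it are covered.

\begin{theorem}\label{thm:plain}
Suppose that membership of a given pair in the largest simulation, or in the largest directed simulation, between fuzzy graphs with three edge labels can be decided in time $T(n)$. Then Square Covering can be solved in time $O(T(O(s)))$. Under the Square Covering hypothesis, $T(n)=O(n^{3-\varepsilon})$ is therefore impossible for every $\varepsilon>0$.
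\end{theorem}
\begin{proof}
Assume $A\ne\emptyset$, and let $t_1>\dots>t_k$ be the values of $u-p$ for $(p,u)\in A$. Extend the core as follows.
\begin{itemize}
\item Add to $G$ vertices $z_1,\dots,z_k$ and $\rho$. Add edges $y_q\to z_j$ of level $-(q+t_{j+1})$ for $j<k$, edges $z_j\to x_u$ of level $t_j-u$, and a full edge $\rho\to z_k$.
\item Add to $G'$ vertices $z'_p$ for $p\in I$, and vertices $\top$ and $\rho'$. Add edges $y'_{w,e}\to\top$ of level $-w$ and $z'_p\to\top$ of level $-p-1$. Add full edges $y'_{w,e}\to z'_p$, $z'_p\to x'_p$, $\rho'\to z'_p$ and $\top\to\top$.
\end{itemize}
Comparing levels, we see that
\begin{align}
y'_{w,e}\to\top\ \text{ matches }\ y_q\to z_j&\iff w-q\le t_{j+1},\label{eq:e1}\\
z'_p\to\top\ \text{ matches }\ z_j\to x_u&\iff u-p>t_j.\label{eq:e2}
\end{align}
Let $F$ consist of $\tuple{\rho,\rho'}$, all pairs with second component $\top$, all pairs $\tuple{x_u,x'_p}$, the pairs $\tuple{z_j,z'_p}$ with $(p,p+t_j)\in A$, and the unblocked pairs $\tuple{y_q,y'_{w,e}}$ with $w-q\le t_1$. Let $Z$ be the largest simulation contained in $F$. We show that $\tuple{\rho,\rho'}\notin Z$ iff all points of $A$ are covered. The theorem then follows from Lemmas~\ref{lem:mask} and~\ref{lem:dir}.

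\smallskip
Suppose that all points of $A$ are covered. We prove for $j=1,\dots,k$:
\begin{itemize}
\item[$(a_j)$] $Z$ contains no pair $\tuple{y_q,y'_{w,e}}$ with $w-q>t_j$;
\item[$(b_j)$] $Z$ contains no pair $\tuple{z_j,z'_p}$.
\end{itemize}
Assertion $(a_1)$ holds by the choice of $F$. Assume $(a_j)$, and suppose that $\tuple{z_j,z'_p}\in Z$. Put $u=p+t_j$, so that $(p,u)\in A$. By~\eqref{eq:e2}, the edge $z_j\to x_u$ forces $\tuple{x_u,x'_p}\in Z$. Since $(p,u)$ is covered, there is an edge $x_u\to y_q$ all of whose replies satisfy $w>q+t_j$. This contradicts $(a_j)$, so $(b_j)$ holds.

For $j<k$, assertion $(b_j)$ and~\eqref{eq:e1} give $(a_{j+1})$, by considering the edge $y_q\to z_j$. Finally, $(b_k)$ gives $\tuple{\rho,\rho'}\notin Z$.

\smallskip
Conversely, suppose that $(p^*,u^*)\in A$ is not covered, and let $u^*-p^*=t_j$. Let $Z^*\subseteq F$ consist of:
\begin{itemize}
\item $\tuple{\rho,\rho'}$ and all pairs with second component $\top$;
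\item the unblocked pairs $\tuple{y_q,y'_{w,e}}$ with $w-q\le t_j$;
\item $\tuple{z_j,z'_{p^*}}$ and the pairs $\tuple{z_i,z'_p}\in F$ with $i>j$;
\item $\tuple{x_{u^*},x'_{p^*}}$ and the pairs $\tuple{x_u,x'_p}$ with $u-p<t_j$.
\end{itemize}
We check (S2). For every $i\ge j$, some pair $\tuple{z_i,z'_p}$ belongs to $Z^*$. This settles $\tuple{\rho,\rho'}$. The pairs involving $\top$ use its loop.

For $\tuple{y_q,y'_{w,e}}\in Z^*$, consider an edge to $z_i$. If $i<j$, then $w-q\le t_j\le t_{i+1}$ and~\eqref{eq:e1} applies. If $i\ge j$, use the full edge to a suitable $z'_p$.

For $\tuple{z_i,z'_p}\in Z^*$, consider an edge to $x_u$. If $u-p>t_i$, then~\eqref{eq:e2} applies. Otherwise, either $u-p<t_j$ or $(p,u)=(p^*,u^*)$, and we use the full edge to $x'_p$.

For $\tuple{x_u,x'_p}\in Z^*$, consider an edge to $y_q$. By Lemma~\ref{lem:core}, $w=q+t_j$ is a reply: either $w>w_0$, or $w=w_0$ and $(p,u)$ is not covered. The resulting pair belongs to $Z^*$.

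So $Z^*$ is a simulation, and $\tuple{\rho,\rho'}\in Z$.
\end{proof}

The next proposition extends to fuzzy graphs the subcubic certification of Cairo and Rizzi~\cite{CR}.

\begin{proposition}\label{prop:cert}
The largest simulation between fuzzy graphs has a certificate of $O(n^2)$ words that can be checked deterministically in time $n^{(6+\omega)/3+o(1)}$.
\end{proposition}
\begin{proof}
For $n\times n$ matrices $U$ and $U'$, consider a batch of $O(n^2)$ questions of the form ``is there $z$ with $U(i,z)\ge\alpha$ and $U'(j,z)\ge\beta$?''. Strict inequalities are also allowed. Sort each row decreasingly and cut it into $\tau$ pieces of almost equal size. With $\tau^2$ Boolean matrix products we learn, for all $i$ and $j$, which prefixes made of whole pieces intersect. Each question then needs $O(n/\tau)$ further steps. For $\tau=\lceil n^{(3-\omega)/3}\rceil$, the batch takes the stated time.

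The certificate gives the relation $Z$ and numbers the other pairs in order of depth, with $\infty$ assigned to the pairs of $Z$. For each $\tuple{x,x'}\notin Z$ satisfying (S1), it also gives an edge $\tuple{x,r,y}$ such that all matching edges from $x'$ lead to pairs with smaller numbers. One batch per edge label checks this. By induction on the numbers, every simulation is then contained in $Z$.

It remains to check that $Z$ is a simulation. Compute all values $\max\{E'(x',r,y'):\tuple{y,y'}\in Z\}$ by binary search, using $O(\log n)$ batches. One more batch per label tests whether $E(x,r,y)$ exceeds this value for some $x$ with $\tuple{x,x'}\in Z$. Condition (S1) is checked directly.
\end{proof}

\begin{remark}
Suppose that a deterministic fine-grained reduction allowed the 4-AP hypothesis to be used in Theorem~\ref{thm:plain} for simulations. Guessing and checking the answers to its calls would then certify the \emph{absence} of four-term progressions in truly subquadratic time. We know of no such certificates.
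\end{remark}

\section{Faster Algorithms}\label{sec:upper}

The lower bounds rely on comparing many different degrees with each other. By Proposition~\ref{prop:cut}, a G\"odel simulation only needs degrees to be compared with one common threshold at a time. We now exploit this difference.

\subsection{The Skeleton of the Algorithm}

We maintain a relation $Z$, a queue $Q$ of pairs removed from $Z$ but not yet processed, and a set of \emph{live} edges. A triple $\tuple{r,y,x'}$ is \emph{unsupported} if there is no live edge $\tuple{x',r,y'}$ with $\tuple{y,y'}\in Z\cup Q$. To \emph{process} it means to move from $Z$ to $Q$ all pairs $\tuple{x,x'}$ such that $\tuple{x,r,y}$ is live. For directed simulations we also use the triples $\tuple{r,x,y'}$, defined in the same way with the two graphs exchanged.

Let $\Theta$ consist of $0$ and all values smaller than $1$ that occur in the input. Initially $Z=V\times V'$, the queue is empty, and all edges are live. For each $\theta\in\Theta$ in increasing order, do the following.
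\begin{enumerate}
\item Delete all edges of degree $\theta$ from the set of live edges.
\item Move from $Z$ to $Q$ the pairs that violate (S1) in the $\theta$-cuts.
\item Process all unsupported triples that have not been processed before.
\item While $Q$ is nonempty, extract its first pair and process the triples that thereby become unsupported.
\end{enumerate}
A pair removed from $Z$ in the round for $\theta$ receives the degree $\theta$. The remaining pairs receive the degree $1$.

\begin{lemma}\label{lem:skel}
The algorithm computes the greatest G\"odel (directed) simulation.
\end{lemma}
\begin{proof}
After step~1, the live edges are those of the $\theta$-cuts. Let $Y$ be the largest (directed) simulation between these cuts that is contained in $Z$ at the start of the round. Each removed pair violates (S1), or has a live edge that cannot be matched within $Z\cup Q$. So the inclusion $Y\subseteq Z$ is preserved.

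A processed triple can never again witness a violation, since $Z$ and the set of live edges only shrink. At the end of the round, $Q$ is empty and all unsupported triples have been processed. Hence $Z=Y$.

By Proposition~\ref{prop:cut}, the output is a G\"odel (directed) simulation. The cuts of any other one are nested, so by induction on $\theta\in\Theta$ they are contained in the cuts of the output. Therefore the output is the greatest one.
\end{proof}

\subsection{Multiplying a Preprocessed Matrix by a Vector}

To detect unsupported triples, we multiply a fixed matrix by many vectors that become known one at a time. The method of Arlazarov \emph{et al.}~\cite{ADKF} uses a table with $2^K$ entries to handle $K$ columns. Our tables are indexed by only $O(\log K)$ linear hash values of the vector. One entry then no longer determines an inner product, but the entries for a block of rows together determine all the inner products of that block. We evaluate polynomials by table lookup modulo small primes, as in~\cite{KU}, and recover coefficients in the manner of trimmed M\"obius inversion~\cite{BHKK}.

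\begin{lemma}\label{lem:mv}
There is a constant $c_0$ with the following property. Let $b$ be a positive multiple of $72$, let $K=2^{b/6}$, and let $n\ge b^{c_0b}$. A matrix $M\in\{0,1\}^{n\times K}$ can be preprocessed deterministically in time $O(n^{3/2})$ so that, for any $v\in\{0,1\}^K$, the integer vector $Mv$ can be computed in time $O(nK^{2/3})$.
\end{lemma}
\begin{proof}
A Hamming ball of radius $b/4$ in $\{0,1\}^b$ has at most $2^{0.82b}$ elements. So we can greedily choose $K$ words with pairwise distances at least $b/4$. We use these words $i=(i_1,\dots,i_b)$ as column indices. Put
\[\nu=640000,\qquad g=2b,\qquad k=\nu b,\qquad\sigma=k/8,\qquad d=2\nu\sigma/5-2\nu.\]
We compute $Mv$ modulo each of the $b$ smallest primes greater than $2bd$. They have size $b^{O(1)}$ and their product exceeds $K$, so Chinese remaindering recovers $Mv$. Let $\mathbb F$ be one of these prime fields.

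\smallskip\noindent\emph{Row indices.}
Take $2b$ \emph{groups} of variables, indexed by $\gamma\in[b]\times\{0,1\}$. Group $\gamma$ consists of the $\nu$ pairs $X_{\gamma,a},Y_{\gamma,a}$ with $a\in[\nu]$. Write $y$ for the tuple of all variables.

Let $\cP_0$ be the set of exponent vectors of one group with total degree at most $d$. Let $\cO_0\subseteq\cP_0$ consist of those with total degree greater than $d-\sigma$ and with degree at least $g$ in every pair. We have $|\cP_0|=\binom{d+2\nu}{2\nu}$. The fraction of $\cP_0$ with total degree at most $d-\sigma$ is
\[\prod_{a=1}^{2\nu}\frac{d-\sigma+a}{d+a}\le\exp\Big(-\frac{2\nu\sigma}{d+2\nu}\Big)=e^{-5}<0.01.\]
The fraction with prescribed exponents in a given pair is at most $(2\nu/(d+2\nu))^2=25/\sigma^2$. So the fraction with some pair of degree less than $g$ is at most $25\nu g^2/\sigma^2=6400/\nu=0.01$. For $\cP=\cP_0^{2b}$ and $\cO=\cO_0^{2b}$, we obtain
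\begin{equation}\label{eq:ratio}
|\cP|/|\cO|\le0.98^{-2b}\le K^{1/2},\qquad|\cP|=b^{O(b)}.
\end{equation}
Split the rows of $M$ into blocks of size $|\cO|$, padding with zero rows. Index the rows of each block by $\cO$.

\smallskip\noindent\emph{Hash values.}
For a column $i$ and $j=(a,\lambda)\in[\nu]\times[g]$, let
\[\mu_{i,j}(y)=\prod_{t=1}^b\big(X_{(t,i_t),a}-\lambda Y_{(t,i_t),a}\big),\qquad S^v_j(y)=\sum_iv_i\,\mu_{i,j}(y).\]
The $g$ products $\prod_{\lambda\ne\lambda_0}(X-\lambda Y)$, for $\lambda_0\in[g]$, form a basis of the binary forms of degree $g-1$. This is seen by evaluating them at the points $(\lambda,1)$. So every binary form of degree at least $g$ is a sum of forms of that degree, each divisible by one of these products.

Fix a column $i$ and $\alpha\in\cO$. Apply this decomposition to the monomial $y^\alpha$ in each of the $\nu b$ pairs of the groups $(t,i_t)$. Each resulting term excludes at most $\nu b$ of the $\nu g=2k$ indices $j$, and it is divisible by the product of $\mu_{i,j}$ over the other indices. Hence
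\begin{equation}\label{eq:dec}
y^\alpha=\sum_{|J|=k}Q_J(y)\prod_{j\in J}\mu_{i,j}(y),
\end{equation}
where each summand is homogeneous in each group, of the same degree as $y^\alpha$.

Let $f$ be the multilinear polynomial in $k$ variables that equals $1$ at the Boolean points with more than $k/2$ ones, and $0$ at the other Boolean points. For $e\in\{0,1\}$, it equals $e$ on every subcube of dimension less than $k/2$ through $(e,\dots,e)$. So all monomials of $f(e+\xi_1,\dots,e+\xi_k)-e$ have degree at least $k/2$. With new variables $S=(S_j)_j$, define
\[H_{i,\alpha}(y,S)=\sum_JQ_J(y)\Big(\prod_{j\in J}\mu_{i,j}(y)\Big)\,f\big((S_j/\mu_{i,j}(y))_{j\in J}\big).\]
This is a polynomial, because $f$ is multilinear.

Substitute $S_j=S_j^v=v_i\mu_{i,j}+\sum_{i'\ne i}v_{i'}\mu_{i',j}$. By~\eqref{eq:dec} and the property of $f$, the difference $H_{i,\alpha}(y,S^v(y))-v_iy^\alpha$ is a linear combination of terms
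\[Q_J\prod_{j\in J\setminus J'}\mu_{i,j}\prod_{j\in J'}\mu_{i(j),j},\qquad J'\subseteq J,\quad|J'|\ge k/2,\quad i(j)\ne i.\]
Consider the total degree in the $b$ groups $(t,1-i_t)$. It is $0$ for $\mu_{i,j}$ and at least $b/4$ for $\mu_{i(j),j}$. So, for each of the above terms, it is greater than
\[b(d-\sigma)+kb/8=bd.\]
Some group therefore has degree greater than $d$. We conclude that $H_{i,\alpha}(y,S^v(y))$ equals $v_iy^\alpha$ plus monomials with exponents outside $\cP$. All these monomials have total degree $|\alpha|\le2bd$.

\smallskip\noindent\emph{Preprocessing.}
For a block of rows, let $\Phi(y,S)=\sum_{\alpha,i}M_{\alpha,i}H_{i,\alpha}(y,S)$. By the above, for $\alpha\in\cO$, the coefficient of $y^\alpha$ in $\Psi(y)=\Phi(y,S^v(y))$ is $(Mv)_\alpha$. We tabulate $\Phi(\eta\beta,S)$ for all $\beta\in\cP$, $\eta\in\{0,\dots,2bd\}$ and $S\in\mathbb F^{2k}$.

All polynomials involved have $O(b)$ variables and degree $O(b^2)$, and the expansion leading to~\eqref{eq:dec} has at most $g^{\nu b}$ terms. So preprocessing takes time $b^{O(b)}$ per block.

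\smallskip\noindent\emph{Queries.}
Given $v$, compute all tuples $S^v(\eta\beta)$ in time $b^{O(b)}$. They are the same for all blocks. For each block, look up the values $\Psi(\eta\beta)$. Interpolation in $\eta$ gives $\Psi_e(\beta)$ for every homogeneous component $\Psi_e$ of $\Psi$ and every $\beta\in\cP$.

If $|\alpha|=e$, the iterated forward difference $\Delta^\alpha\Psi_e(0)$ equals $\alpha!$ times the coefficient of $y^\alpha$. Indeed, every other monomial of degree $e$ has some exponent smaller than that in $\alpha$, and is annihilated. The product of factorials $\alpha!$ is nonzero in $\mathbb F$. Since $\cP$ is closed downwards, all these differences can be computed within $\cP$, one coordinate at a time, in time $|\cP|\,b^{O(1)}$.

By~\eqref{eq:ratio}, a query takes time $nK^{1/2}b^{O(1)}+b^{O(b)}$. Choose $c_0$ so that all terms $b^{O(b)}$ are at most $\sqrt n$. This gives both bounds of the lemma.
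\end{proof}

\subsection{Implementation Details and Complexity Analysis}

\begin{lemma}\label{lem:sets}
Let $N_1,\dots,N_n,U_1,\dots,U_n\subseteq[n]$ undergo deletions online. Assume that the order in which each $N_i$ loses its elements is known in advance. For some constant $c>0$, the following can be done deterministically in total time $O(n^{3-c/\log\log n})$:
\begin{enumerate}
\item reporting each pair $(i,j)$ as soon as $N_i\cap U_j$ is empty;
\item answering $O(n^2)$ requests to list some $N_i\cap U_j$, provided that the answers have total size $O(n^2)$.
\end{enumerate}
\end{lemma}
\begin{proof}
We may assume that $n$ is large. Let $b$ be the largest multiple of $72$ such that Lemma~\ref{lem:mv} applies to $6b$, and hence also to $b$. Then $K=2^{b/6}=n^{\Theta(1/\log\log n)}$. Put $\tau=K^{1/12}$, $w=\lceil n/\tau\rceil$ and $\kappa=\lceil n/K^{7/6}\rceil$. We show that the total time is $O(n^3/\tau)$.

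List each initial set $N_i$ so that its current value is always a prefix of the list. For $0\le h\le\tau$, let $M_h$ be the matrix whose row $i$ marks the first $hw$ elements of that list, or all of them if there are fewer. Let $h(i)=\lfloor|N_i|/w\rfloor$. The current $N_i$ consists of row $i$ of $M_{h(i)}$, which we call its \emph{main part}, and fewer than $w$ other elements.

Preprocess each $M_h$ twice by Lemma~\ref{lem:mv}, once split into blocks of $K$ columns and once into blocks of $K^6$ columns. This takes time $O(\tau n^{5/2})$.

\smallskip\noindent\emph{Listing.}
For each $j$, $h$ and block of $K$ columns, store the product of that block of $M_h$ with the indicator vector of $U_j$. Recompute it after every $K^{5/6}$ deletions from $U_j$ within the block, and record the deletions made in between. The total cost is
\[O\big(n\cdot\tau\cdot(n/K)\cdot K^{1/6}\cdot nK^{2/3}\big)=O(n^3/\tau).\]
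We can now count, in time $O(K^{5/6})$, the elements of a block that lie in both $U_j$ and the main part of $N_i$. To list $N_i\cap U_j$, do this for every block, scan the blocks with nonzero counts, and scan the rest of $N_i$. If the main part contributes $z$ elements, this takes time $O(n/\tau+Kz)$. All requests together therefore cost $O(n^3/\tau+Kn^2)=O(n^3/\tau)$.

\smallskip\noindent\emph{Reporting.}
For each $j$, compute the products of all $M_h$ with the indicator vector of $U_j$ initially and after every $\kappa$ deletions from $U_j$. Using the blocks of $K^6$ columns, one product takes time $O(n^2/K^2)$. The total is $O(n\cdot K^{7/6}\cdot\tau n^2/K^2)=O(n^3/\tau)$.

Call $(i,j)$ \emph{safe} if entry $i$ of the last such product for $M_{h(i)}$ and $U_j$ exceeds $\kappa$. In that case $N_i\cap U_j\ne\emptyset$. Safety needs to be tested only after a recomputation or a change of $h(i)$, so there are $O(n^2(K^{7/6}+\tau))$ tests.

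When $(i,j)$ is first found to be unsafe, list $N_i\cap U_j$. Here $z\le\kappa$, so this takes time $O(n/\tau)$ and produces $O(n/\tau)$ elements. From then on, keep a counter of the surviving elements. Each listed element $a$ is registered with its occurrences in $N_i$ and in $U_j$, and the counter is decremented when the first of these two is deleted. Report the pair when the counter is zero. This also costs $O(n^3/\tau)$ in total.
\end{proof}

\begin{theorem}\label{thm:godel}
There is a constant $c>0$ such that the greatest G\"odel simulation and the greatest G\"odel directed simulation between any two fuzzy graphs can be computed deterministically in time $O(|\SE|\,n^{3-c/\log\log n})$.
\end{theorem}
\begin{proof}
We implement the skeleton, which is correct by Lemma~\ref{lem:skel}. The edges, and the thresholds at which pairs first violate (S1), are sorted beforehand. For each $r\in\SE$, we use two instances of Lemma~\ref{lem:sets}.
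\begin{itemize}
\item In the first, $N_{x'}$ holds the live $r$-successors of $x'$, and $U_y=\{y':\tuple{y,y'}\in Z\cup Q\}$. Its reports are exactly the unsupported triples.
\item In the second, $N_y$ holds the live $r$-predecessors of $y$, and $U_{x'}=\{x:\tuple{x,x'}\in Z\}$. Processing a triple takes one listing request. Every listed element causes a removal from $Z$, so the answers have total size at most $n^2$.
\end{itemize}
Edges are deleted in the sorted order, which is known in advance. For directed simulations, use two further instances with the graphs exchanged.
\end{proof}

\begin{theorem}\label{thm:few}
If the edges have at most $l$ distinct degrees, then all depths and all directed depths can be computed deterministically in time $O(l\,n^{3-c/\log\log n})$. Hence so can the largest crisp simulation and the largest crisp directed simulation.
\end{theorem}
\begin{proof}
As described in~\cite{Ng20}, replace each $r$-edge of degree $a$ by crisp edges with the labels $(r,a')$, for all occurring degrees $a'\le a$. This changes neither (S2) nor (S3), for any relation, and it multiplies $|\SE|$ by at most $l$.

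Run only the round $\theta=0$, using the original condition (S1) in step~2. Assign $0$ to the pairs removed in step~2 and $1$ to those removed in step~3. Assign $k+1$ to the pairs removed upon extracting a pair with value $k$. Values enter the queue in nondecreasing order, and a triple becomes unsupported exactly when its last supporting pair is extracted. By induction on $k$, the pairs with values at most $k$ are exactly those outside $Z_k$. The time bound follows as in Theorem~\ref{thm:godel}.
\end{proof}

\section{Adapting to Fuzzy Automata}\label{sec:aut}

A \emph{fuzzy automaton} can be viewed as a fuzzy graph whose single vertex label gives the degree of being terminal, together with a map $\mathit{init}:V\to[0,1]$. One automaton \emph{crisply simulates} another if there is a simulation $Z$ such that every $x$ with $\mathit{init}(x)>0$ belongs to some $\tuple{x,x'}\in Z$ with $\mathit{init}(x)\le\mathit{init}'(x')$. The directed version is analogous. These are the notions of~\cite{Ng20}, with all comparisons of degrees read as non-strict.

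\begin{corollary}
Under the Square Covering hypothesis, neither crisp simulation nor crisp directed simulation between $n$-state fuzzy automata over three letters can be decided in time $O(n^{3-\varepsilon})$ for any $\varepsilon>0$.
\end{corollary}
\begin{proof}
In the graphs constructed for Theorem~\ref{thm:plain}, let $\rho$ and $\rho'$ be the only initial states, each with degree $1$.
\end{proof}

\section{Conclusions}\label{sec:conc}

Simulations of crisp graphs, G\"odel simulations of fuzzy graphs and crisp simulations of fuzzy graphs all have $O((m+n)n)$ algorithms. For dense graphs with a fixed number of labels, we have improved the first two by a factor $n^{\Omega(1/\log\log n)}$. For the third, the cubic exponent is optimal under the 4-AP hypothesis when depths are required, and under the Square Covering hypothesis when they are not.

We have not obtained a truly subcubic algorithm for the first two problems. We have also not derived the Square Covering hypothesis from an established one.

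\begin{thebibliography}{99}
\bibitem{AVW} A.~Abboud, V.~Vassilevska Williams, and J.~Wang. Approximation and fixed parameter subquadratic algorithms for radius and diameter in sparse graphs. In \emph{Proceedings of SODA}, 2016.
\bibitem{AV} J.~Alman and V.~Vassilevska Williams. Truly subquadratic 3SUM and truly subcubic APSP via triangles in sparse lopsided graphs. arXiv:2610.06783, 2026.
\bibitem{ADKF} V.L.~Arlazarov, E.A.~Dinic, M.A.~Kronrod, and I.A.~Faradzev. On economical construction of the transitive closure of a directed graph. \emph{Soviet Math. Dokl.}, 11:1209--1210, 1970.
\bibitem{BHKK} A.~Bj\"orklund, T.~Husfeldt, P.~Kaski, and M.~Koivisto. Trimmed Moebius inversion and graphs of bounded degree. In \emph{Proceedings of STACS}, 2008.
\bibitem{BP} B.~Bloom and R.~Paige. Transformational design and implementation of a new efficient solution to the ready simulation problem. \emph{Sci. Comput. Program.}, 24(3):189--220, 1995.
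\bibitem{CR} M.~Cairo and R.~Rizzi. The complexity of simulation and matrix multiplication. In \emph{Proceedings of SODA}, 2017. arXiv:1605.02156.
\bibitem{Du} B.~Dudek, N.~Fischer, G.~Gokaj, C.~Jin, M.~K\"unnemann, X.~Mao, and M.~Red\v{z}i\'c. Classifying identities: Subcubic distributivity checking and hardness from arithmetic progression detection. 2026.
\bibitem{GM} J.F.~Groote and J.~Martens. A quadratic lower bound for simulation. arXiv:2411.14067, 2024.
\bibitem{HHK} M.R.~Henzinger, T.A.~Henzinger, and P.W.~Kopke. Computing simulations on finite and infinite graphs. In \emph{Proceedings of FOCS}, pages 453--462, 1995.
\bibitem{Jin} C.~Jin. A note on NFA acceptance. arXiv:2612.28350, 2026.
\bibitem{KU} K.S.~Kedlaya and C.~Umans. Fast polynomial factorization and modular composition. \emph{SIAM J. Comput.}, 40(6):1767--1802, 2011.
\bibitem{KdR} N.~Kurtonina and M.~de~Rijke. Simulating without negation. \emph{J. Log. Comput.}, 7(4):501--522, 1997.
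\bibitem{LW} K.G.~Larsen and R.~Williams. Faster online matrix-vector multiplication. In \emph{Proceedings of SODA}, pages 2182--2189, 2017.
\bibitem{Ng20} L.A.~Nguyen. Computing crisp simulations and crisp directed simulations for fuzzy graph-based structures. arXiv:2012.01845, 2020.
\bibitem{Ng26} L.A.~Nguyen. Computing markings for fuzzy minimax nets over the G\"odel structure. arXiv:2607.15494, 2026.
\bibitem{NMS} L.A.~Nguyen, I.~Mici\'c, and S.~Stanimirovi\'c. Depth-bounded fuzzy simulations and bisimulations between fuzzy automata. arXiv:2307.03318, 2023.
\bibitem{NT} L.A.~Nguyen and D.X.~Tran. Computing fuzzy bisimulations for fuzzy structures under the G\"odel semantics. \emph{IEEE Trans. Fuzzy Systems}, DOI 10.1109/TFUZZ.2020.2985000, 2020.
\end{thebibliography}
\end{document}
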